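# SIMULTANEOUS MINIMAX ESTIMATION OF A NORMAL MEAN UNDER BALANCED AND REFLECTED NORMAL LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p\times m$ mean matrix of a normal distribution with known covariance matrix $V\otimes I_m$ is estimated under several balanced, quadratic or reflected normal loss functions with arbitrary positive definite weight matrices. We ask whether one estimator can improve on the maximum likelihood estimator under all of them. For $m\ge2$ and $mp\ge3$ this is possible for any finite number of losses. For $m=1$ and $p\ge3$ there is a limit, which we determine up to a logarithmic term. Every family of at most $2p-6\log_2p$ losses has a common improvement, whereas we construct $2p-1$ losses for which the maximum likelihood estimator is the only common minimax estimator. If $p-1$ is a power of two, any $2p-2$ losses have a common improvement, so the construction is optimal. We also show that, for $m=1$, the reflected normal losses with scale matrices $\Gamma\le\gamma V$ have a common improvement if and only if $\gamma<2(p-2)$.

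**2020 AMS Mathematics Subject Classification:** Primary 62C15; Secondary 62C20.

**Key words and phrases:** Balanced loss, incompletely specified loss, minimax estimation, projective space, reflected normal loss.

## 1. INTRODUCTION

Suppose that $X\sim N_{p\times m}(\Theta,V\otimes I_m)$ is observed, so that the columns of $X$ are independent with a known positive definite covariance matrix $V$. An estimate $\delta$ of $\Theta$ is judged by loss functions of the forms

$$L_1(\delta;\Theta)=\omega\operatorname{tr}\big((\delta-X)'Q(\delta-X)\big)+(1-\omega)\operatorname{tr}\big((\delta-\Theta)'Q(\delta-\Theta)\big)\tag{1.1}$$

and

$$L_2(\delta;\Theta)=k\big[1-e^{-\operatorname{tr}((\delta-\Theta)'\Gamma^{-1}(\delta-\Theta))}\big].\tag{1.2}$$

Here $0\le\omega<1$, $k>0$, and $Q$ and $\Gamma$ are positive definite of order $p$. The first is the balanced loss of Zellner [18], which is quadratic loss when $\omega=0$. The second is the reflected normal loss of Spiring [15].

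Different users of an estimate will have different matrices $Q$ and $\Gamma$. A *common improvement* for a family of losses is an estimator whose risk is strictly below that of $X$, at every $\Theta$ and under every loss in the family.

Zinodiny, Rezaei and Nadarajah [19] showed that $X$ is minimax with constant risk under (1.1) and under (1.2). For $m>p+1$ they improved on it under each loss separately. They reduce (1.2) to quadratic loss with $Q=\Gamma^{-1}$, in a model where $V$ is replaced by $(2\Gamma^{-1}+V^{-1})^{-1}$; see also Kubokawa et al. [11], Lemma 3.2. This reduction gives a sufficient condition, and its model changes with $\Gamma$. We study how far their results extend when $m>p+1$ is dropped and one estimator must serve for many losses.

Earlier work on families of losses goes back to Brown [5] and Shinozaki [14], who treated weighted sums of coordinate losses. In particular, for three or more independent coordinates, diagonal weights with bounded ratios allow a common improvement. For $m\ge3$, one estimator improves on $X$ under all quadratic losses (Abu-Shanab et al. [1], Matsuda and Strawderman [12]).

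For $m=1$ and arbitrary weight matrices, the best count we can extract from the literature is $p-1$ quadratic losses. Eldan et al. [8] proved that, for $p\ge3$, any $p-1$ positive definite matrices can be transformed by one congruence so that each has trace greater than twice its largest eigenvalue. That is Bock's condition [4] for a James–Stein estimator to improve on $X$. We show that the true count is asymptotically twice as large, and that it is the same for (1.1) and (1.2).

Section 2 gives a necessary and sufficient condition for a common improvement, under a regularity assumption met by all finite families. It shows that the quadratic weight corresponding to (1.2) is $(\Gamma+2V)^{-1}$. Section 3 treats $m\ge2$ and finds the threshold $\gamma=2(p-2)$ for $m=1$. Section 4 contains the main result, Theorem 4.3. For $m=1$ and $p\ge3$, the number of losses that can always be handled lies between the embedding dimension of the projective space $\mathbb{RP}^{p-1}$ and $2p-2$. The two bounds agree when $p-1$ is a power of two. Examples are given in Section 5.

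## 2. MINIMAX ESTIMATION UNDER A FAMILY OF LOSS FUNCTIONS

Put $d=mp$. Stack the rows of $V^{-1/2}X$ and $V^{-1/2}\Theta$ into vectors $x$ and $\theta$, so that $x\sim N_d(\theta,I)$. In these coordinates we write an estimator as $x+g(x)$ with $g$ measurable. By [19], Lemmas 2.1 and 3.1 (the case $\omega=0$ being classical), it is minimax exactly when its risk nowhere exceeds that of $X$.

We use $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $Dg$ for the Jacobian matrix, and $\varphi_\Sigma$ for the $N_d(0,\Sigma)$ density. Inequalities between symmetric matrices refer to the Löwner order. The letters $c$ and $C$ denote positive constants that may change from line to line.

Define the *effective matrix* of a loss by

$$T=\begin{cases}V^{1/2}QV^{1/2}\otimes I_m&\text{for (1.1)},\\[2pt] 2V^{1/2}(\Gamma+2V)^{-1}V^{1/2}\otimes I_m&\text{for (1.2)}.\end{cases}\tag{2.1}$$

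In the second case $0<T<I$. In the first we rescale $Q$ so that $\|T\|\le1$, which affects no comparison of risks.

A nonempty family of losses is *regular* if its values of $\omega$ are at most some $\omega_0\in[0,1)$, and $T\ge\kappa\|T\|I$ for some $\kappa>0$ and all its effective matrices. Every finite family is regular.

Lemma 2.1 expresses both risks through $T$.

**LEMMA 2.1.** *Under (1.1), if $E_\theta|g|^2<\infty$, then*

$$R_1(\delta;\theta)-R_1(X;\theta)=E_\theta\big[g'Tg+2(1-\omega)g'T(x-\theta)\big].\tag{2.2}$$

*Under (1.2), $R_2(X;\theta)-R_2(\delta;\theta)=k\det(I-T)^{1/2}\,(J(\theta)-1)$, where*

$$J(\theta)=\int\varphi_{I-T}\big(x+Tg(x)-\theta\big)\,e^{-g(x)'Tg(x)/2}\,dx.\tag{2.3}$$

*Proof.* Expanding (1.1) gives (2.2). For (1.2), put $z=x-\theta$ and $S=2V^{1/2}\Gamma^{-1}V^{1/2}\otimes I_m$. The loss is $k[1-e^{-(z+g)'S(z+g)/2}]$, and $T=S(I+S)^{-1}$. The assertion follows from

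$$(z+g)'S(z+g)+z'z=(z+Tg)'(I-T)^{-1}(z+Tg)+g'Tg.\qquad\blacksquare$$

Brown [6] argued heuristically that questions of domination under general losses reduce to differential inequalities. Theorem 2.1 gives an exact statement of this kind for our families.

**THEOREM 2.1.** *For a regular family of losses the following are equivalent:*

(i) *some estimator that is not almost everywhere equal to $X$ is minimax under every loss in the family;*

(ii) *there is a $C^1$ map $G:\mathbb R^d\to\mathbb R^d$ such that, everywhere and for every effective matrix $T$,*

$$\operatorname{tr}(T\,DG)<-\|T\|\big(|G|^2+|DG|^2\big);\tag{2.4}$$

(iii) *the family has a common improvement.*

*The implication* (ii)⇒(iii) *needs only the bound on $\omega$, and the improvement may be taken as $x+sG(x)$ with $s>0$ small.*

*Proof.* Clearly (iii) implies (i).

Assume (ii). Since $|\operatorname{tr}(T\,DG)|\le\sqrt d\,\|T\|\,|DG|$, inequality (2.4) gives

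$$0<|DG|<\sqrt d,\qquad |G|^2<d.\tag{2.5}$$

Take $g=sG$ with $0<s\le\min\{1-\omega_0,1/(2\sqrt d)\}$. By Stein's identity [16], the difference (2.2) equals
$$E_\theta[s^2G'TG+2(1-\omega)s\operatorname{tr}(T\,DG)],$$
which is negative.

For (1.2), the map $Tg$ has Lipschitz constant at most $1/2$, so $x\mapsto x+Tg(x)$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Applying $\log\lambda\le\lambda-1$ to the eigenvalues of $(I+B)'(I+B)$ gives $\log|\det(I+B)|\le\operatorname{tr}B+|B|^2/2$. As $\|T\|\le1$, it follows that

$$\log|\det(I+T\,Dg)|+\tfrac12g'Tg\le s\operatorname{tr}(T\,DG)+\tfrac12s^2\|T\|\big(|G|^2+|DG|^2\big)<0.$$

Thus $e^{-g'Tg/2}>|\det(I+T\,Dg)|$, and a change of variables in (2.3) gives $J(\theta)>1$. This proves (iii).

Now assume (i), with the estimator $x+g(x)$. Choose $M\ge1$ so that $\bar g=g\,\mathbf 1\{|g|\le M\}$ is not almost everywhere zero. Put

$$\eta=\frac1{4M^2},\qquad \varepsilon=\min\Big\{\frac\kappa2,\frac1{8M}\Big\}.$$

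Let $\psi_0$ be the probability density proportional to $e^{-\varepsilon|x|}$, and let $\psi=\psi_0*\varphi_I$. The density $\psi$ is smooth, positive and even, and $|\nabla\log\psi|\le\varepsilon$. It is log-concave, being a convolution of log-concave densities.

Fix $y\in\mathbb R^d$ and a loss in the family, and write

$$\ell(x)=\nabla\log\psi(x-y)'\,Tg(x),\qquad q(x)=\tfrac12g(x)'Tg(x).$$

We claim that

$$\int\psi(x-y)\big(e^{\ell-q}-1\big)\,dx\ge0.\tag{2.6}$$

For (1.2), integrate $J(\theta)\ge1$ against $(\psi_0*\varphi_T)(\theta-y)$. This gives $\int\psi(x+Tg-y)e^{-q}dx\ge1$. Log-concavity gives $\psi(x+Tg-y)\le\psi(x-y)e^{\ell}$, and (2.6) follows.

For (1.1), minimaxity makes $E_\theta|g|^2$ bounded in $\theta$. We may therefore integrate (2.2) against $\psi_0(\theta-y)$ and apply Fubini's theorem, obtaining
$$\int\psi(x-y)\,\{q-(1-\omega)\ell\}\,dx\le0.$$
Hence $\int\psi(x-y)(\ell-q)\,dx\ge0$, which also implies (2.6).

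We next bound the integrand in (2.6). Where $|g|>M$, we have $\ell\le\varepsilon\|T\||g|\le q$, so the integrand is nonpositive. Where $|g|\le M$, we have $q\le M^2/2$ and $\ell^2\le2\varepsilon^2q$. The number $w=\ell-\eta q$ then satisfies $w\le1$ and

$$w^2\le2\ell^2+2\eta^2q^2\le(4\varepsilon^2+\eta^2M^2)q\le\eta q/2.$$

Since $e^w\le1+w+w^2$ for $w\le1$, we get $e^{\ell-q}-1\le e^w-1\le\ell-\eta q/2$.

Put $H=\psi*\bar g$ and $F=\psi*|\bar g|^2>0$. Neither depends on the loss. Inserting the two bounds in (2.6) yields

$$\operatorname{tr}\big(T\,DH(y)\big)=-\int\nabla\psi(x-y)'T\bar g(x)\,dx\le-\frac{\eta\kappa}4\|T\|F(y).$$

By the Cauchy–Schwarz inequality, $|H|^2+|DH|^2\le(1+\varepsilon^2)F<2F$. Hence $G=\eta\kappa H/8$ satisfies (2.4). ∎

Condition (2.4) involves only the effective matrices, up to positive factors. This gives a two-sided counterpart of the reduction in [19].

**COROLLARY 2.1.** *Replace each loss (1.2) in a regular family by the quadratic loss with $Q=(\Gamma+2V)^{-1}$, leaving the model unchanged. The new family has a common improvement if and only if the original family has one.*

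Lemma 2.2 supplies our negative results. It is a version of Blyth's method [3] with a matrix in place of the prior density. A locally integrable field $A$ of symmetric matrices is *divergence-free* if $\int\operatorname{tr}(A\,Dh)\,dx=0$ for every smooth vector field $h$ of compact support. By mollification, this then holds for Lipschitz $h$ of compact support.

**LEMMA 2.2.** *Let $\mathcal C$ be the closed convex cone generated by the effective matrices of a regular family. Suppose that $A:\mathbb R^d\to\mathcal C$ is divergence-free, is not almost everywhere zero, and satisfies*

$$\int_{|x|\le R}\operatorname{tr}A\,dx\le CR^2,\qquad R\ge1.\tag{2.7}$$

*Then $X$ is, up to null sets, the only estimator that is minimax under every loss in the family.*

*Proof.* Otherwise Theorem 2.1 provides $G$. Put $a=\operatorname{tr}A$ and $f=|G|^2+|DG|^2$, so that $f>0$ by (2.5). From (2.4) we have $\operatorname{tr}(T\,DG)\le-f\operatorname{tr}(T)/d$. This inequality is linear in $T$, so it holds on $\mathcal C$.

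For a Lipschitz function $\chi$ of compact support, testing $A$ against $\chi^2G$ gives

$$\frac1d\int\chi^2af\le-\int\chi^2\operatorname{tr}(A\,DG)=2\int\chi\,\nabla\chi'AG\le2\Big(\int\chi^2af\Big)^{1/2}\Big(\int a|\nabla\chi|^2\Big)^{1/2}.$$

Let $\chi$ equal $1$ for $|x|\le R$, $2-\log|x|/\log R$ for $R\le|x|\le R^2$, and $0$ beyond. Summing (2.7) over dyadic shells gives $\int a|\nabla\chi|^2=O(1/\log R)$. Letting $R\to\infty$, we obtain $\int af=0$, a contradiction. ∎

## 3. MINIMAX ESTIMATION OF THE MEAN MATRIX WHEN $Q$ AND $\Gamma$ ARE UNSPECIFIED

Theorem 3.1 shows that the condition $m>p+1$ can be dropped. For quadratic losses, its case $m\ge3$ is due to [1]; see also [12].

**THEOREM 3.1.** *Suppose that $m\ge3$ and the values of $\omega$ in a family are bounded away from one, or that $m=2$, $p\ge2$ and the family is regular. Then, for all small $s>0$,*

$$\delta(X)=\Big(1-\frac{s}{1+\operatorname{tr}(X'V^{-1}X)}\Big)X\tag{3.1}$$

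*is a common improvement.*

*Proof.* Each eigenvalue of the $p\times p$ factor in (2.1) is repeated $m$ times in $T$. Hence

$$\operatorname{tr}T\ge(2+\alpha)\|T\|,\tag{3.2}$$

with $\alpha=m-2$ in the first case and $\alpha=2\kappa$ in the second. For $H(x)=-x/(1+|x|^2)$, differentiation gives

$$\operatorname{tr}(T\,DH)\le-\frac{\alpha\|T\|}{1+|x|^2},\qquad |H|^2+|DH|^2\le\frac{d+1}{1+|x|^2}.$$

So $G=\alpha H/(d+2)$ satisfies (2.4), and Theorem 2.1 applies. ∎

Next, suppose that only an upper bound on $\Gamma$ is specified.

**THEOREM 3.2.** *Let $m=1$ and $0<\gamma<\infty$. The family of all losses (1.2) with $0<\Gamma\le\gamma V$ has a common improvement if and only if*

$$\gamma<2(p-2).$$

*If this holds, (3.1) is a common improvement for small $s>0$. If it fails, $X$ is the only common minimax estimator, up to null sets.*

*Proof.* Put $t=2/(2+\gamma)$. The effective matrices are exactly those with $tI\le T<I$, so the family is regular. The condition $\gamma<2(p-2)$ is equivalent to $(p-1)t>1$. When it holds, (3.2) is true with $\alpha=(p-1)t-1$, and the preceding proof applies.

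Suppose that $(p-1)t\le1$. If $p=1$, apply Lemma 2.2 with $A=1$. If $p\ge2$, we use coefficients of the type studied by Gilbarg and Serrin [9]:

$$A(x)=|x|^{-\beta}\Big(tI+(1-t)\frac{xx'}{|x|^2}\Big),\qquad\beta=(p-1)(1-t).$$

This field takes values in $\mathcal C$. For $x\ne0$ its divergence is

$$\{-\beta t+(1-t)(p-1-\beta)\}\,|x|^{-\beta-2}x=0.$$

Since $\beta<p-1$, the boundary term on a small sphere about the origin tends to zero. Thus $A$ is divergence-free on $\mathbb R^p$. The integral in (2.7) is a multiple of $R^{1+(p-1)t}$, so Lemma 2.2 applies. ∎

The matrices $\Gamma^{-1}$ in Theorem 3.2 include a multiple of every positive definite matrix. By Lemma 2.2 and the same field with small $t$, the quadratic losses with $Q=\Gamma^{-1}$ never have a common improvement. Hence $(\Gamma+2V)^{-1}$ cannot be replaced by $\Gamma^{-1}$ in Corollary 2.1.

## 4. MINIMAX ESTIMATION OF THE MEAN VECTOR UNDER FINITELY MANY LOSS FUNCTIONS

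Throughout this section $m=1$ and $d=p\ge3$. We first show that the diagonal weights of Brown [5] are much more than is needed for a common improvement: one vanishing off-diagonal entry suffices. Lemma 4.1 treats dimension three.

**LEMMA 4.1.** *For $0<\kappa\le1$, let $\mathcal T_\kappa$ be the set of symmetric $3\times3$ matrices with $\kappa I\le T\le I$ and $T_{12}=0$. There is a $C^1$ vector field $g_0$ on $\mathbb R^3\setminus\{0\}$, positively homogeneous of degree $-1$, such that*

$$\operatorname{tr}\big(T\,Dg_0(x)\big)\le-c|x|^{-2}\qquad\text{for all }T\in\mathcal T_\kappa,\ x\ne0.$$

*Proof.* Let $S^2$ be the unit sphere. As $g$ ranges over the $C^1$ fields that are positively homogeneous of degree $-1$, the functions $(x,T)\mapsto\operatorname{tr}(T\,Dg(x))$ form a linear subspace of $C(S^2\times\mathcal T_\kappa)$. By compactness and homogeneity, it suffices to show that this subspace contains a strictly negative function.

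Suppose it does not. The strictly negative functions form an open convex cone. The Hahn–Banach and Riesz theorems then give a probability measure $\mu$ on $S^2\times\mathcal T_\kappa$ that annihilates the subspace.

If $h$ is a $C^1$ field of compact support on $\mathbb R^3$, then $g(x)=\int_0^\infty h(rx)\,dr$ is $C^1$ off the origin and homogeneous of degree $-1$. Therefore

$$\int\!\!\int_0^\infty\operatorname{tr}\big(T\,Dh(rx)\big)\,r\,dr\,d\mu(x,T)=0.\tag{4.1}$$

Define a measure on $\mathbb R^3$ by $\nu(E)=\int\!\int_0^\infty\mathbf 1_E(rx)\,r\,dr\,d\mu$. It satisfies $\nu(RE)=R^2\nu(E)$ for $R>0$, and gives mass $1/2$ to the unit ball.

*Step 1: every open ball has positive $\nu$-measure.* Suppose that the open ball with centre $y$ and radius $b$ is null. Put $s^2=(1+\kappa)b^2$ and $h(x)=(s^2-|x-y|^2)_+^2\,(x-y)$. For $b\le|x-y|<s$,

$$\operatorname{tr}(T\,Dh(x))\le(s^2-|x-y|^2)\{3(s^2-b^2)-4\kappa b^2\}<0.$$

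By (4.1), the open ball with centre $y$ and radius $s$ is also null. Iterating gives $\nu=0$, which is false.

*Step 2: comparison of parallel lines.* Let $\rho$ be a smooth probability density supported in the unit ball. Put

$$a=\rho*\nu,\qquad A(y)=\int\!\!\int_0^\infty\rho(y-rx)\,T\,r\,dr\,d\mu(x,T).$$

Then $A$ is smooth, $\kappa aI\le A\le aI$ and $A_{12}=0$. By (4.1), $A$ is divergence-free. Its first two rows give

$$\partial_1A_{11}+\partial_3A_{13}=0,\qquad\partial_2A_{22}+\partial_3A_{23}=0.\tag{4.2}$$

For $u<v$ and either sign, consider

$$s\mapsto\int_{u-s/\kappa}^{v+s/\kappa}A_{11}(x_1\pm s,x_2,z)\,dz,\qquad s\ge0.$$

By (4.2), its derivative is a sum of two endpoint terms of the form $A_{11}/\kappa\pm A_{13}$. These are nonnegative, because $|A_{13}|\le a\le A_{11}/\kappa$. So the function is nondecreasing. The same holds for $A_{22}$ and the second coordinate.

Moving the two coordinates in turn and using $\kappa a\le A_{ii}\le a$, we obtain

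$$\int_u^va(x_1,x_2,z)\,dz\le\kappa^{-2}\int_{u-l}^{v+l}a(y_1,y_2,z)\,dz,\qquad l=\frac{|x_1-y_1|+|x_2-y_2|}{\kappa}.\tag{4.3}$$

*Step 3: the contradiction.* In (4.3), take $x_1=x_2=0$ and $[u,v]=[-R,R]$, and average over $(y_1,y_2)\in[-R,R]^2$. The integral of $a$ over a ball of radius $CR$ about the origin is $O(R^2)$, so the right side stays bounded as $R\to\infty$. Hence

$$\int_{-\infty}^\infty a(0,0,z)\,dz<\infty.\tag{4.4}$$

Next take $y_1=y_2=0$ and $[u,v]=[2R,3R]$, and integrate over $(x_1,x_2)\in[-\kappa R/2,\kappa R/2]^2$. With $E=[-\kappa/2,\kappa/2]^2\times[2,3]$, this gives

$$\int_{RE}a\le R^2\int_R^{4R}a(0,0,z)\,dz.$$

Let $E_0$ be a closed ball of positive radius in the interior of $E$. For large $R$, the left side is at least $\nu(RE_0)=R^2\nu(E_0)$. By Step 1,
$$\int_R^{4R}a(0,0,z)\,dz\ge\nu(E_0)>0$$
for all large $R$. This contradicts (4.4). ∎

**THEOREM 4.1.** *Let $m=1$ and $p\ge3$. A regular family has a common improvement if there are nonzero vectors $u,v$ such that $u'Tv=0$ for all its effective matrices.*

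*Proof.* The vectors $u,v$ are linearly independent, since $T$ is positive definite. Choose a $p\times3$ matrix $P$ of rank three, with $\|P\|\le1$, whose first two columns are multiples of $u$ and $v$. By regularity, all the matrices $P'TP/\|T\|$ lie in one set $\mathcal T_{\kappa'}$ with $\kappa'>0$.

Take $g_0$ from Lemma 4.1 and put $g(x)=Pg_0(P'x)$. Then

$$\operatorname{tr}(T\,Dg)\le-c\|T\|\,|P'x|^{-2},\qquad|g|^2+|Dg|\le C|P'x|^{-2}.$$

The singular set has codimension three, so $g$ is weakly differentiable and $E_\theta|P'x|^{-2}<\infty$. By Stein's identity, under the quadratic loss with effective matrix $T$, the risk of $x+sg(x)$ minus that of $X$ is at most

$$\|T\|(Cs^2-2cs)\,E_\theta|P'x|^{-2}.$$

This is negative for one small $s>0$ and all $T$ and $\theta$. Theorem 2.1, applied to these quadratic losses, gives (2.4). Applied to the original family, it then gives a common improvement. ∎

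For the opposite direction we construct a divergence-free field from finitely many directions. It can be pictured as a tree of taut strings, each of which ends in a knot held by $p$ further strings on a larger scale. The hypothesis below is the complement property of Balan et al. [2]. All hyperplanes pass through the origin.

**LEMMA 4.2.** *Let $p\ge3$, and let $v_1,\dots,v_n$ be unit vectors in $\mathbb R^p$ that are not contained in the union of two hyperplanes. There are continuous functions $W_1,\dots,W_n$ such that $\sum_jW_jv_jv_j'$ is divergence-free and*

$$c(1+|x|)^{2-p}\le W_j(x)\le C(1+|x|)^{2-p}\qquad\text{for all }j\text{ and }x.\tag{4.5}$$

*Proof.* *Step 1: the tree.* By hypothesis, the $v_j$ lying outside any given proper subspace span $\mathbb R^p$. Let $B\ge1$ bound the sum of the absolute coefficients of any $v_i$ in any basis chosen from the $v_j$. Put $L=2B^2$.

We define weighted sequences $\pi=(u_0,\dots,u_r)$, with terms among the $\pm v_j$, and call $r$ the generation of $\pi$. Generation zero consists of the $2n$ sequences $(\pm v_j)$, each with weight $b_\pi=1$.

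Given $\pi$, choose a basis among the $v_j$ that lie outside the span of the last $\min(r+1,p-1)$ terms of $\pi$. After changing signs in this basis, write

$$u_r=\sum_{i=1}^p\lambda_iu^{(i)},\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i\le B.\tag{4.6}$$

The children of $\pi$ are the sequences $(u_0,\dots,u_r,u^{(i)})$, with weights $b_\pi\lambda_i$. The total weight of generation $r$ is at most $2nB^r\le2nL^{r/2}$. By construction, any $p$ consecutive terms of a sequence are linearly independent.

*Step 2: a decaying field.* For a unit vector $u$ and $l>0$, define measures by

$$\int f\,d\sigma_{u,l}=\frac1l\int_0^lf(su)\,ds,\qquad\int f\,d\tau_{u,l}=\int_0^l\Big(1-\frac sl\Big)f(su)\,ds.$$

Then $\tau_{u,l}\le l\sigma_{u,l}$. For smooth $f$, integration by parts gives

$$u'\nabla(\tau_{u,l}*f)=f-\sigma_{u,l}*f.\tag{4.7}$$

Fix a smooth probability density $\rho$ that is positive for $|x|\le2$ and zero for $|x|\ge3$. For $\pi$ of generation $r$, put

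$$f_\pi^-=\rho*\sigma_{u_0,1}*\cdots*\sigma_{u_{r-1},L^{r-1}},\qquad f_\pi=f_\pi^-*\sigma_{u_r,L^r},$$

where $f_\pi^-=\rho$ if $r=0$. Define

$$A_\pi=b_\pi\,(\tau_{u_r,L^r}*f^-_\pi)\,u_ru_r'.$$

If $r\ge p-1$, the last $p$ factors of $f_\pi$ convolve to the uniform distribution on a parallelepiped. Their directions are independent and come from a finite set, so its volume is at least $cL^{(r-p+1)p}$. If $r<p-1$, we use $f_\pi\le\sup\rho$. Thus, with constants independent of $r$ and $\pi$,

$$f_\pi(x)\le CL^{-rp}\,\mathbf 1\{|x|\le5L^r\}.\tag{4.8}$$

Since $\operatorname{tr}A_\pi\le b_\pi L^rf_\pi$, the sum of $\operatorname{tr}A_\pi$ over generation $r$ is at most
$$CL^{-r(p-3/2)}\mathbf 1\{|x|\le5L^r\}.$$
Hence $A=\sum_\pi A_\pi$ converges uniformly. Grouping terms by their last direction gives $A=\sum_jw_jv_jv_j'$, where the $w_j$ are continuous and

$$0\le w_j(x)\le C(1+|x|)^{3/2-p},\qquad w_j(x)\ge c\quad\text{for }|x|\le1.\tag{4.9}$$

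The lower bound comes from generation zero.

By (4.7), the divergence of $A_\pi$ is $b_\pi u_r(f_\pi^--f_\pi)$. By (4.6), the term $-b_\pi u_rf_\pi$ cancels the first terms belonging to the children of $\pi$. The first terms of generation zero cancel in pairs.

The divergence of the sum over generations $0,\dots,r$ is therefore $-\sum b_\pi u_rf_\pi$, summed over generation $r$ alone. By (4.8), it tends to zero uniformly. So $A$ is divergence-free.

*Step 3: making the weights comparable.* Put

$$W_j(x)=\sum_{i=0}^\infty2^{-i(p-2)}w_j(2^{-i}x).$$

The series converges uniformly since $p\ge3$, so $\sum_jW_jv_jv_j'$ is divergence-free.

By (4.9), the first term with $2^i\ge|x|$ gives the lower bound in (4.5). All the terms with $2^i\ge|x|$ add up to at most $C(1+|x|)^{2-p}$. Other terms occur only for $|x|>1$, and their sum is at most

$$C|x|^{3/2-p}\sum_{2^i<|x|}2^{i/2}\le C|x|^{2-p}.$$

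This proves (4.5). ∎

Theorem 4.1 and Lemma 4.2 match exactly for weighted sums of squared errors of given linear combinations.

**THEOREM 4.2.** *Let $m=1$ and $p\ge3$, and let nonzero vectors $v_1,\dots,v_n$ span $\mathbb R^p$. For $1\le\Lambda<\infty$, consider the family of losses*

$$\sum_{j=1}^nc_j\{v_j'(\delta-\Theta)\}^2,\qquad1\le c_j\le\Lambda.\tag{4.10}$$

(i) *If the $v_j$ lie in the union of two hyperplanes, the family has a common improvement for every $\Lambda$.*

(ii) *Otherwise, for all large $\Lambda$, $X$ is the only common minimax estimator, up to null sets.*

*Proof.* The family is regular. Replacing $v_j$ by $V^{1/2}v_j$ preserves the hypotheses, so we may take $V=I$.

In case (i), let $u,v$ be normals of the two hyperplanes. Then $(u'v_j)(v_j'v)=0$ for every $j$, and Theorem 4.1 applies.

In case (ii), apply Lemma 4.2 to the vectors $v_j/|v_j|$. The ratios $W_i/W_j$ are bounded, so the resulting field takes values in $\mathcal C$ once $\Lambda$ is large. By (4.5) it satisfies (2.7), and Lemma 2.2 applies. ∎

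We now count arbitrary losses. Let $e(n)$ be the least dimension of a Euclidean space in which $\mathbb{RP}^n$ embeds smoothly. We use two published facts.

- If $n\ge2$ is a power of two, $\mathbb{RP}^n$ does not embed smoothly in $\mathbb R^{2n-1}$ (Milnor and Stasheff [13], §11).
- If $r\ge1$ has $\alpha(r)$ ones in its binary expansion, $\mathbb{RP}^{2(r+\alpha(r)-1)}$ does not immerse in $\mathbb R^{4r-2\alpha(r)}$ (Davis [7]).

The passage from symmetric bilinear forms to embeddings in the next proof is due to Hopf [10]. Wang and Xu [17] use it similarly in phase retrieval.

**THEOREM 4.3.** *Let $m=1$ and $p\ge3$, and let $V$ be any known positive definite matrix.*

(i) *Every family of at most $e(p-1)$ losses of the forms (1.1) and (1.2) has a common improvement.*

(ii) *There are $2p-1$ losses for which $X$ is the only common minimax estimator, up to null sets. The form of each loss, and its value of $\omega$ or $k$, may be prescribed.*

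*Consequently, the largest integer $N(p)$ such that any $N(p)$ losses have a common improvement satisfies*

$$2p-6\log_2p<N(p)\le2p-2,$$

*and $N(p)=2p-2$ whenever $p-1$ is a power of two.*

*Proof.* (i) Let $T_1,\dots,T_n$ be the effective matrices of a family with no common improvement. By Theorem 4.1,

$$u'T_jv=0\text{ for all }j\quad\Longrightarrow\quad u=0\text{ or }v=0.\tag{4.11}$$

On the ellipsoid $x'T_1x=1$, consider the map

$$\Phi(x)=(x'T_2x,\dots,x'T_nx)\in\mathbb R^{n-1}.$$

If $\Phi(x)=\Phi(y)$, then $(x-y)'T_j(x+y)=0$ for all $j$, so $y=\pm x$ by (4.11). If a tangent vector $u$ at $x$ is annihilated by $D\Phi$, then $u'T_jx=0$ for all $j$, so $u=0$. Hence $\Phi$ induces a smooth embedding of $\mathbb{RP}^{p-1}$ in $\mathbb R^{n-1}$, and $n>e(p-1)$.

(ii) Put $n=2p-1$, and let $v_j$ be the unit vector in the direction of $(1,j,\dots,j^{p-1})'$. Any $p$ of these vectors are independent, so two hyperplanes contain at most $2p-2$ of them. Take $W_j$ from Lemma 4.2. For $0<\varepsilon<1/n$, put

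$$T_j=\frac12\Big(v_jv_j'+\varepsilon\sum_{i=1}^nv_iv_i'\Big),\qquad U_j=W_j-\frac{\varepsilon}{1+n\varepsilon}\sum_{i=1}^nW_i.$$

Then $0<T_j<I$. By (2.1), $T_j$ is the effective matrix both of (1.1) and of (1.2), with

$$Q_j=V^{-1/2}T_jV^{-1/2},\qquad\Gamma_j=2V^{1/2}(T_j^{-1}-I)V^{1/2}.$$

For small $\varepsilon$, (4.5) gives $U_j\ge0$ everywhere. Thus

$$\sum_jW_jv_jv_j'=2\sum_jU_jT_j$$

takes values in the cone generated by the $T_j$. It satisfies (2.7), so Lemma 2.2 proves (ii).

We have shown that $e(p-1)\le N(p)\le2p-2$. The first quoted fact gives equality when $p-1$ is a power of two.

For general $p$, put $l=\lfloor\log_2(p-1)\rfloor$ and $r=\lfloor(p-1)/2\rfloor-l+1$. Then $1\le r<2^l$, so $\alpha(r)\le l$ and $2(r+\alpha(r)-1)\le p-1$. The second fact gives

$$e(p-1)>4r-2\alpha(r)\ge2p-6l>2p-6\log_2p.\qquad\blacksquare$$

## 5. SOME EXAMPLES

All the examples have $m=1$ and $p\ge3$.

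For three means, Theorem 4.3 shows that any four losses have a common improvement, while five need not. The corresponding numbers are eight and nine for five means, and sixteen and seventeen for nine means.

Suppose that the linear combinations in (4.10) are the $p$ means and their total. Since $p+1\le2p-2$, the vectors lie in two hyperplanes. So there is a common improvement for every finite $\Lambda$.

Suppose instead that the combinations are the means and all their pairwise differences. The vectors correspond to the edges of the complete graph on $\{0,1,\dots,p\}$, and a subset spans $\mathbb R^p$ exactly when its graph is connected. A graph or its complement is connected, so two hyperplanes cannot contain all the vectors. For large $\Lambda$, only $X$ is minimax for all the weights.

Finally, let $V=I$. By Theorem 4.1, the losses (1.2) with *diagonal* $\Gamma\le\gamma I$ have a common improvement for every finite $\gamma$. If the axes of $\Gamma$ are also unspecified, Theorem 3.2 requires $\gamma<2(p-2)$.

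Two questions remain open. The estimator in Theorem 4.1 comes from a separation argument, and we have no closed form for it. Also, when $p-1$ is not a power of two, we have determined $N(p)$ only to within $6\log_2p$.
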